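# Nearly Optimal Adversarial Online Collaborative Filtering for Arbitrary Preference Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online collaborative filtering with $M$ users who arrive in adversarial order and $N$ items, none of which may be offered twice to the same user. For a preference matrix with $C$ user clusters and $D$ item clusters, Pasteris et al. (2024) obtained regret $O(\min\{C,D\}(M+N))$, which they showed to be optimal when the clusters are few. We determine the minimax regret, up to logarithmic factors, for all numbers of clusters and any number $K$ of adversarially flipped entries. It is
$$\widetilde\Theta\Big(\min\{C,D,\sqrt M,\sqrt N\}(M+N)+CD+K\Big).$$
The same algorithm has regret $\widetilde O(r(M+N)+K)$ on every matrix that is $K$ flips away from rank $r$ over some field, and this is also optimal. The algorithm knows none of $C,D,r,K$, but takes exponential time. For matrices of rank exactly $r$ we also give a polynomial-time algorithm with regret $O(rM+r^2N)$.

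**Keywords:** Online learning, collaborative filtering, no-repetition constraint, biclustering, low rank.

## 1 Introduction

A streaming service or an online shop learns about its customers mainly from their reactions to its own suggestions. Collaborative filtering makes this affordable by transferring what is learned about one user or item to others. Since a film or a book is usually consumed once, the system cannot keep returning to a successful suggestion. This *no-repetition constraint* forces it to keep finding new items that each user likes.

Pasteris et al. (2024) introduced an adversarial version of the problem. Users arrive one at a time in arbitrary order, each receives one item, and each answers with a like or a dislike. Regret is measured against an oracle that knows all preferences. Their algorithm ORCA has expected regret $O(\min\{C,D\}(M+N))$ when the preference matrix has at most $C$ distinct rows and $D$ distinct columns.

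Three questions remain. Their lower bound requires $\min\{C,D\}\le\sqrt{\min\{M,N\}}$, so the optimal regret with more clusters was unknown. They ask whether biclustering can be relaxed to low rank. They also ask how to exploit user clusters in a perturbed matrix, since their robust algorithm ORCA\* uses only item clusters.

**Our contributions.** We answer all three questions with one algorithm, SIEVE (Theorem 3), and matching lower bounds (Theorem 2).

- *Many clusters.* The ORCA bound can be polynomially loose. For $M=N$ and $C=D=N^{3/4}$ it is $N^{7/4}$, whereas the minimax regret is $\widetilde\Theta(N^{3/2})$.
- *Low rank.* Up to logarithmic factors, $\min\{C,D\}$ can be replaced by the rank over any field. The rank is never larger and can be exponentially smaller.
- *Perturbations.* Each flipped entry costs only a polylogarithmic amount of regret, whatever the rank and wherever the flips lie.

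SIEVE establishes the achievable regret but is not efficient. For unperturbed low-rank matrices we also give a simple efficient algorithm, PIVOT (Theorem 1).

**Discussion and related work.** To our knowledge, the bounds of Pasteris et al. (2024) are the best previously available in this model. Other work under repetition constraints assumes random preferences, or users who arrive at random or simultaneously (Bresler et al., 2014; Ariu et al., 2020; Bresler and Karzand, 2021; Pal et al., 2023). In particular, Karzand and Bresler (2025) find the optimal regret with both user and item types when the type matrix has i.i.d. entries and all users are served together.

Several related problems have different feedback or costs. Online matrix completion reveals every predicted entry (Herbster et al., 2016). Alon et al. (2009) let users probe in order to reconstruct their preferences. Adaptive matrix completion lets the learner choose the entries it observes (Krishnamurthy and Singh, 2013; Balcan and Zhang, 2016), and PIVOT adapts its idea of reading a basis of columns in full.

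SIEVE builds on several known ideas.

- It reduces recommendation to apple tasting (Helmbold et al., 2000). Devale et al. (2026) study a related self-directed problem for a single concept.
- It runs weighted majority (Littlestone and Warmuth, 1994) over experts that abstain outside the span of their data, as in KWIK learning (Li et al., 2011). Trade-offs between mistakes and abstentions are studied by Sayedi et al. (2010) and Gangrade et al. (2021).
- Its geometric sampling rates are inspired by refinement sampling (Goel et al., 2010), and its enumeration of small descriptions by the guessing of sketches (Razenshteyn et al., 2016).
- Its rule of promoting an item with small probability after each error recalls Meyerson (2001) and the coin used by ORCA\*.

Our contribution is to combine these so that corrupted entries are charged additively, even though the features of both users and items are unknown.

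## 2 Preliminaries, Learning Tasks, and Overview of Results

Let $M,N\ge2$, $[n]=\{1,\dots,n\}$ and $\lambda=\ln(MN)$. All implied constants are absolute, and a tilde hides powers of $\lambda$. A binary matrix is *$(C,D)$-biclustered* if it has at most $C$ distinct rows and at most $D$ distinct columns. Its rank over any field is then at most $\min\{C,D\}$.

**The basic problem.** The environment fixes $L\in\{0,1\}^{M\times N}$ and users $i_1,\dots,i_T$. User $i$ *likes* item $j$ if $L_{ij}=1$. On trial $t$:

1. The learner sees $i_t$.
2. It recommends an *available* item $j_t$, meaning one not previously recommended to $i_t$.
3. It observes $L_{i_tj_t}$. A zero is a *mistake*.

The environment guarantees that some item is available. The regret is
$$R=\mathrm{OPT}-\sum_{t}L_{i_tj_t},$$
where OPT is the largest number of likes obtained by any legal sequence of recommendations. This is the regret of Pasteris et al. (2024).

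**General preference matrices.** We compare $L$ with any binary matrix $L^*$, and let $K$ be the number of entries in which they differ. SIEVE guarantees, simultaneously for all $L^*$,
$$\mathbb E[R]=\widetilde O\Big(\min\big\{r(M+N),\ \sqrt{\min\{M,N\}}\,(M+N)+CD\big\}+K\Big),$$
where $L^*$ is $(C,D)$-biclustered and has rank at most $r\ge1$ over some field.

For comparison, the bound for ORCA\* is
$$O\big(\min\{(D\psi+m+n)(M+N),\ (D+n+m/\psi)(M+N\psi)\}\big).$$
Here $\psi\ge2$, and $n$ counts the columns with more than $\psi$ flips. The quantity $m$ counts "bad" users, who include every user with a flipped entry who visits at least as often as she has liked items. Since $K\le\psi N+nM$, both expressions are at least $(D(M+N)+K)/2$. Our bound is therefore never worse by more than logarithmic factors.

It can be much better. Let $M=N\ge4$ be even, let $L$ consist of two equal all-one diagonal blocks with the main diagonal set to zero, and let each user visit once per liked item. As $L$ is nonsingular over $\mathbb Q$, any $L^*$ with $D$ distinct columns shares at most $D$ rows with it. Hence $D+m\ge N$, and the bound above is $\Omega(N^2)$. Ours is $\widetilde O(N)$, using $r=2$ and $K=N$.

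**Dynamic inventory.** Our upper bounds also hold when trial $t$ must use an item from a set $\mathcal I_t$, where $\mathcal I_1\subseteq\mathcal I_2\subseteq\dots\subseteq[N]$ are chosen by the environment. We number the items in order of arrival and put $\mathcal I_0=\emptyset$. Our lower bounds use the static inventory $\mathcal I_t=[N]$.

Both algorithms are analyzed through the following observation.

**Lemma 1.** *For each user $i$, let $t_i$ be $0$ or a trial of $i$. Let $p_i$ count the items of $\mathcal I_{t_i}$ that $i$ likes and has not received by the end of trial $t_i$. Let $q_i$ count the mistakes on $i$ after $t_i$. Then $R\le\sum_i(p_i+q_i)$.*

*Proof.* Up to trial $t_i$, the oracle can collect from $i$ only liked items of $\mathcal I_{t_i}$, and the learner has collected all but $p_i$ of them. Afterwards the oracle gains at most one like per trial, and so does the learner on all but $q_i$ trials. ∎

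## 3 The Perturbation-Free Case

### 3.1 The Algorithm PIVOT

PIVOT works over a given field $\mathbb F$. It keeps a list $J$ of *pivot* items and, for each item, a list of examples. All lists start empty.

> **Algorithm 1 (PIVOT).** On each trial, apply the first applicable rule.
>
> 1. If some pivot is available, recommend it.
> 2. Otherwise $x=(L_{i_tj})_{j\in J}$ is known. If $x$ is outside the span of the vectors stored for some available item $j$, recommend $j$ and store $(x,L_{i_tj})$ for it.
> 3. Otherwise, for each available item, write $x=\sum_a c_ax_a$ using its examples $(x_a,y_a)$, and form the *forecast* $\sum_a c_ay_a$. Recommend an item with nonzero forecast if there is one, and a uniformly random available item if not. If the feedback differs from the forecast, append the item to $J$ and erase all examples.

### 3.2 Analysis

**Theorem 1.** *If $L$ has rank $r\ge1$ over $\mathbb F$, then PIVOT satisfies $\mathbb E[R]\le rM+r(r+3)N/2$. It uses $O(r^2N)$ field operations per trial and need not know $r,M,N$.*

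*Proof.* If a column is a linear combination of the pivot columns, its forecasts are correct. Thus the pivot columns stay independent and $|J|\le r$.

Call a trial *live* if some available item is liked. Apply Lemma 1 with $t_i$ the last trial of $i$ that is not live, or $0$ if there is none. This bounds $R$ by the number of mistakes on live trials.

Rule 1 is used at most $rM$ times. While $|J|=k$, Rule 2 is used at most $k$ times per item, for a total of at most $r(r+1)N/2$. In Rule 3, a mistake with nonzero forecast always creates a pivot. A random choice on a live trial creates one with probability at least $1/N$. The expected number of trials of these two kinds is therefore at most $rN$. The running time follows by keeping each list in echelon form. ∎

For example, the matrix of inner products on $\mathbb F_2^r$ has $C=D=2^r$. There Theorem 1 replaces the factor $2^r$ in the ORCA bound by at most $O(r^2)$.

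We next give lower bounds for the whole parameter range. They hold even when the learner knows the parameters. Part (iii) is used in Section 4.

**Theorem 2.** *For every randomized learner and each class below, some matrix in the class and some user sequence force the stated expected regret.*

*(i) $(C,D)$-biclustered matrices, with $2\le C\le M$ and $2\le D\le N$:*
$$\Omega\big(\min\{C,D,\sqrt M,\sqrt N\}(M+N)+CD\big).$$

*(ii) Matrices of rank at most $r$ over every field, with $2\le r\le\min\{M,N\}$: $\Omega(r(M+N))$.*

*(iii) Matrices with at most $K\le MN$ ones: $\Omega(K)$.*

The proof is in Appendix A.3. The first term of (i) is essentially the lower bound of Pasteris et al. (2024). We reprove it with variants of their constructions.

## 4 The Adversarial Perturbation Case

### 4.1 The Algorithm SIEVE

SIEVE scans the items of each user in the order $1,2,\dots$, either recommending or skipping each one. A *step* is the processing of one entry $(i,j)$. Each entry is processed at most once. The step writes a *record* $Y_{ij}$, equal to $L_{ij}$ if the item is recommended and to $0$ if it is skipped. Thus the record is wrong exactly at the *skipped likes*.

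**Models.** A *model* $g$ has a field $\mathbb F_g$, a dimension $d_g$ and a description length $h_g\ge1$. At each step it outputs a feature vector $\varphi\in\mathbb F_g^{d_g}$. This vector depends on the current entry, the record so far, and a fresh uniform number $\rho\in[0,1]$ drawn by the algorithm. We use two finite families.

A *cluster model* consists of $C\in[M]$, $D\in[N]$ and maps $c:[M]\to[C]$, $c':[N]\to[D]$. At entry $(i,j)$ it outputs the unit vector of $\mathbb Q^{CD}$ indexed by $(c(i),c'(j))$. Its length is
$$h=\ln(2MN)+M\ln C+N\ln D.$$

For the second family put $\Gamma=\lceil\log_2N\rceil$. A *rank model* consists of:

- an integer $1\le r\le\min\{M,N\}$;
- a field, either $\mathbb Q$ or $\mathbb F_p$ for a prime $p\le(r+1)!$;
- disjoint sets $J_0,\dots,J_\Gamma\subseteq[N]$, with union $J$;
- vectors $v_j\in\{0,1\}^r$ for $j\in J$, such that $(v_j)_{j\in J_k}$ is linearly independent for every $k<\Gamma$.

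Its length is
$$h=\ln\big(2eN(r+1)!\big)+|J|\ln\big(2^rN(\Gamma+1)\big).$$

A rank model estimates a user's latent vector from her record on $J_{k-1}$. It guesses which of those records are wrong, and tests the guess on $J_k$. Formally, write $J_k^{<j}=J_k\cap[j-1]$ and
$$\mu(A)=N^{-2|A|}(1+N^{-2})^{-N}\qquad(A\subseteq[N]),$$
which is a probability distribution. For $y\in\{0,1\}^N$ and $k\in[\Gamma]$, let $u_{k,j}(y,A)$ be a solution, selected by a fixed rule, of
$$\langle u,v_{j'}\rangle=y_{j'}\oplus\mathbf 1[j'\in A]\qquad\text{for all }j'\in J_{k-1}^{<j}.$$
Here $\oplus$ is addition of bits modulo 2, and a solution exists by independence. Define the distribution
$$P^y_{k,j}(A)\ \propto\ \mu(A)\exp\Big(-\#\big\{j'\in J_k^{<j}:\langle u_{k,j'}(y,A),v_{j'}\rangle\ne y_{j'}\big\}\Big).$$
Both objects depend on $y$ only through its coordinates in $J_{k-1}^{<j}\cup J_k^{<j}$.

At entry $(i,j)$, the model takes $y$ to be row $i$ of the record. For each $k\in[\Gamma]$ it uses $\rho$ to draw $A_k\sim P^y_{k,j}$, and sets $\hat u_k=u_{k,j}(y,A_k)$. Its feature vector has $N\Gamma$ blocks of length $r$, indexed by $[N]\times[\Gamma]$. Block $(j,k)$ equals $\hat u_k$ for each $k$, and all other blocks are zero. Thus $d=rN\Gamma$.

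Each family satisfies $\sum_g e^{-h_g}\le1/2$. For cluster models this is immediate. For rank models there are at most $N$ values of $r$ and, given $r$, at most $(r+1)!$ fields. For each such choice, the remaining data contribute a factor of at most $(1+1/N)^N\le e$.

**Experts.** Put $\Lambda=\lceil\log_2\sqrt{MN}\rceil$. Each step is assigned a *level* $\ell\in\{0,\dots,\Lambda\}$ and is *sampled* with probability $2^{-\ell}$. Every level $\ell<\Lambda$ has its own copy of the following weighted experts.

- The *null expert* has initial weight $1$ and always abstains.
- For each model $g$ and each $Z\subseteq[M]\times[N]$, the expert $(g,Z)$ has initial weight $e^{-h_g}(MN)^{-|Z|}$. Its examples are the pairs $(\varphi_a,y_a)$ of features and feedback from earlier steps sampled at level $\ell$ whose entries lie outside $Z$. It abstains if the current $\varphi$ is outside the span of the $\varphi_a$. Otherwise it writes $\varphi=\sum_ac_a\varphi_a$ by a fixed rule, and votes $1$ if $\sum_ac_ay_a=1$ and $0$ if not.

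The total initial weight of a level is at most $1+e\le e^2$.

> **Algorithm 2 (SIEVE).** The input is $M,N$. Put $\alpha=1-e^{-1/M}$. Initially no item is *flagged*.
>
> On trial $t$, process in order the items of $\mathcal I_t$ not yet scanned for $i_t$, until one is recommended. If they run out, recommend any available item and ignore the feedback (a *fallback*). Entry $(i,j)$ is processed as follows.
>
> 1. Draw $\rho$. Let $\ell$ be the smallest level below $\Lambda$ at which abstainers hold at least half the weight. If there is none, let $\ell=\Lambda$.
> 2. If $\ell=0$, the *guess* is $1$. Otherwise it is the vote of larger weight at level $\ell-1$, with ties resolved as $1$.
> 3. Independently, *sample* the step with probability $2^{-\ell}$ and *audit* it with probability $\alpha$.
> 4. Recommend $j$ if the guess is $1$, the step is sampled or audited, or $j$ is flagged. Otherwise skip it. Write $Y_{ij}$.
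> 5. If the step is sampled:
>    - if $\ell<\Lambda$, multiply the weights of the abstainers at level $\ell$ by $\exp(-2^{-\ell})$;
>    - if $\ell>0$ and the guess is wrong, multiply by $e^{-1}$ the weights of the experts at level $\ell-1$ that voted for it.
> 6. If the step is audited and the guess is wrong, flag $j$ permanently.

Fallbacks use only items already scanned for that user, so every recommendation is legal.

### 4.2 Analysis

**Theorem 3 (main result).** *Run SIEVE on any $L\in\{0,1\}^{M\times N}$, with any user sequence and any increasing inventory. Let $L^*$ be any binary matrix that differs from $L$ in at most $K$ entries.*

*(a) If $L^*$ has rank at most $r\ge1$ over some field, then*
$$\mathbb E[R]=O\big(\lambda^3r(M+N)+\lambda^2K\big).$$

*(b) If $L^*$ is $(C,D)$-biclustered, then*
$$\mathbb E[R]=O\Big(\sqrt{\lambda\min\{M,N\}}\,(M+N)+\lambda(CD+K)\Big).$$

*Proof sketch.* The full proof is in Appendices A.1 and A.2. Suppose that the labels are a linear function of the features of a model $g$, except on $X$ steps. A corrupted step at level $\ell$ is sampled with probability $2^{-\ell}$. Discarding it then costs the right expert $\lambda$ in log-weight, and each unit of log-weight costs $O(2^\ell)$ wrong guesses. The factors $2^{-\ell}$ and $2^\ell$ cancel, which gives regret $\widetilde O(N+d_g+X+\sqrt{MNh_g})$. Cluster models then yield (b).

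Describing all latent vectors of a low-rank matrix would make $h_g$ too large. A rank model describes only $O(r\lambda)$ columns and decodes the users from the record. The audits give each column a hidden random cap on its number of skipped likes. We choose $J_k$ among the columns whose cap is at most $2^{-k}M$. These columns form a random sample of rate about $2^{-k}$, and their records are accurate enough to give $X=\widetilde O(rM+K)$ in expectation. This yields (a). ∎

**Corollary 4.** *Let $2\le C\le M$, $2\le D\le N$ and $0\le K\le MN$. The minimax expected regret over matrices within $K$ flips of a $(C,D)$-biclustered matrix is*
$$\widetilde\Theta\big(\min\{C,D,\sqrt M,\sqrt N\}(M+N)+CD+K\big).$$
*For $2\le r\le\min\{M,N\}$, the minimax expected regret over matrices within $K$ flips of a binary matrix of rank at most $r$ over a given field is $\widetilde\Theta(r(M+N)+K)$. SIEVE attains both rates.*

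*Proof.* For the first upper bound, use Theorem 3(a) with $r=\min\{C,D\}$ if this is at most $\sqrt{\min\{M,N\}}$, and Theorem 3(b) otherwise. The second is Theorem 3(a). The lower bounds follow from Theorem 2, since the zero matrix is biclustered and has rank zero. ∎

## 5 Conclusions and Limitations

We have determined, up to logarithmic factors, the minimax regret of adversarial collaborative filtering without repetition, for perturbed biclustered matrices and for perturbed low-rank matrices.

SIEVE takes exponential time and needs $M$ and $N$, while ORCA is fast and needs neither. With few clusters and no perturbation, ORCA is already optimal and avoids our logarithmic factors. PIVOT is efficient, but it is not robust and its bound has an extra factor $r$ in the term involving $N$. We do not know which of the rates in Corollary 4 can be reached in polynomial time.

## Appendix A. Proofs

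We repeatedly use $x/2\le1-e^{-x}\le x$ for $x\in[0,1]$.

### A.1 Regret Against a Model

Fix $L$, the user sequence and the inventories. We first realize the audit coins in a convenient way. Let $\zeta=(\zeta_1,\dots,\zeta_N)$ be independent standard exponential variables, and put $G_j=\lceil M\zeta_j\rceil$. Then $\Pr(G_j>x)=(1-\alpha)^x$ for integers $x\ge0$.

Whether a guess is wrong is determined before its audit coin is tossed. We may therefore assume the following without changing the law of the run. Among the steps in column $j$ with a wrong guess, the first $G_j-1$ are not audited and the $G_j$-th is audited. All other audit coins, the sampling coins and the numbers $\rho$ are independent of $\zeta$.

A skipped like is a wrong guess, and a flagged item is never skipped. Hence
$$\text{column } j \text{ has at most } G_j-1\le M\zeta_j \text{ skipped likes.}\tag{1}$$

**Lemma 5.** *Let a model $g$ and a vector $w\in\mathbb F_g^{d_g}$ be chosen as functions of $\zeta$. Call a step at entry $(i,j)$ faulty if the feature vector of $g$ satisfies $\langle\varphi,w\rangle\ne L_{ij}$. If $X$ is the number of faulty steps, then*
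$$\mathbb E[R]=O\Big(N+\lambda\,\mathbb E[d_g+X]+\mathbb E\sqrt{MNh_g}\Big).$$

*Proof.* Let $S$ be the number of sampled steps and $W$ the number of wrong guesses, observed or not.

*Reduction to $S$ and $W$.* Apply Lemma 1 with $t_i$ the last fallback trial of $i$, or $0$ if there is none. All of $\mathcal I_{t_i}$ has been scanned for $i$ by then. So $R$ is at most the number of skipped likes plus the number of disliked recommendations made in steps. Each such step has a wrong guess, is sampled, is audited, or concerns a flagged item.

The expected number of audits is at most $\alpha MN\le N$. The expected number of flagged items is at most $\alpha\,\mathbb E[W]\le\mathbb E[W]/M$, and each accounts for at most $M$ steps. Therefore
$$\mathbb E[R]\le N+\mathbb E[S+2W].\tag{2}$$

*A bound for each level.* Let $S_\ell$ count the steps sampled at level $\ell$. Among these, let $W_\ell$ count the wrong guesses and $X_\ell$ the faulty steps. Fix $\ell<\Lambda$.

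A step sampled at level $\ell$ multiplies the total weight of level $\ell$ by at most $1-2^{-\ell}/4$, since abstainers hold at least half of it. At a step of level $\ell+1$, abstainers hold less than half the weight of level $\ell$, so the guess is supported by at least a quarter. A sampled wrong guess at level $\ell+1$ thus multiplies that weight by at most $7/8$. The final weight of level $\ell$ is at most
$$\exp\big(2-2^{-\ell}S_\ell/4-W_{\ell+1}/8\big).$$

Consider an expert of level $\ell$ with initial weight $e^{-H}$. Suppose it abstains on $a$ steps sampled at level $\ell$ and votes wrongly on $a'$ steps sampled at level $\ell+1$. Its final weight is at least $\exp(-H-2^{-\ell}a-a')$. Comparing the two bounds gives
$$S_\ell+2^{\ell+1}W_{\ell+1}\le16\big[a+2^\ell(2+H+a')\big].\tag{3}$$
This holds on every run for every expert, so the expert may be chosen in hindsight.

Write $d=d_g$ and $h=h_g$. Choose the expert $(g,Z)$, where $Z$ is the set of entries of the faulty steps sampled at level $\ell$. Then $H=h+\lambda X_\ell$.

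All examples of this expert satisfy $y_a=\langle\varphi_a,w\rangle$, so it never votes wrongly on a step that is not faulty. Thus $a'\le X_{\ell+1}$. Each abstention on a non-faulty step sampled at level $\ell$ increases the dimension of the span of its examples. Thus $a\le d+X_\ell$. Now (3) gives
$$S_\ell+2^{\ell+1}W_{\ell+1}\le16\big[d+2^\ell(2+h)+(1+\lambda)2^\ell X_\ell+2^\ell X_{\ell+1}\big].\tag{4}$$
Choosing the null expert instead gives
$$S_\ell+2^{\ell+1}W_{\ell+1}\le16\big[S_\ell+2^{\ell+1}\big].\tag{5}$$

*Summing over levels.* Condition on $\zeta$, which fixes $g$ and $w$. The level of a step, its guess and whether it is faulty are determined before its independent sampling coin. With $\mathbb E_\zeta$ denoting conditional expectation,
$$\mathbb E_\zeta[W]=\sum_\ell2^\ell\,\mathbb E_\zeta[W_\ell],\qquad \mathbb E_\zeta[X]=\sum_\ell2^\ell\,\mathbb E_\zeta[X_\ell],\qquad \mathbb E_\zeta[S_\ell]\le2^{-\ell}MN.$$

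Use (4) for the levels $\ell<\Lambda$ with $2^\ell\le\sqrt{MN/h}$. The expected right-hand sides sum to $O(\Lambda d+\sqrt{MNh}+\lambda\,\mathbb E_\zeta[X])$.

Use (5) for the other levels below $\Lambda$. Their expected right-hand sides sum to $O(\sqrt{MNh}+2^\Lambda)=O(\sqrt{MNh})$.

The only terms not yet covered are $W_0\le S_0$ and $\mathbb E_\zeta[S_\Lambda]\le\sqrt{MN}$. Since $\Lambda=O(\lambda)$, averaging over $\zeta$ and applying (2) proves the lemma. ∎

### A.2 Proof of Theorem 3

**Part (b).** We may assume $C\le M$ and $D\le N$. Take the cluster model given by the clusters of $L^*$, and let $w$ list the values of $L^*$ on its blocks. Then $d=CD$, $X\le K$ and $h=O(\lambda(M+N))$. Apply Lemma 5, using $MN\le\min\{M,N\}(M+N)$.

**Part (a).** We may assume $r\le\min\{M,N\}$. The rank of a binary matrix depends only on the characteristic of the field. Its minors of order $r+1$ are integers of absolute value at most $(r+1)!$. If they vanish modulo a larger prime, they vanish over $\mathbb Q$. We may therefore assume that the field is one allowed in a rank model.

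Choose $r$ rows of $L^*$ that span its row space, and let $v_j\in\{0,1\}^r$ be column $j$ restricted to those rows. Then $L^*_{ij}=\langle u_i,v_j\rangle$ for suitable vectors $u_i$.

*Step 1: choosing the model.* Start with empty sets $J_0,\dots,J_\Gamma$ and process $j=1,\dots,N$. Let $k(j)$ be the smallest $k<\Gamma$ such that
$$v_j\notin\operatorname{span}\{v_{j'}:j'\in J_k^{<j}\},$$
and let $k(j)=\Gamma$ if there is none. Put $j$ into $J_{k(j)}$ if $k(j)=0$ or $\zeta_j\le2^{-k(j)}$. The construction has the following properties.

- The value $k(j)$ is determined by $\zeta_1,\dots,\zeta_{j-1}$.
- Given these variables, if $k(j)=k\ge1$, then $j$ enters $J_k$ with probability between $2^{-k-1}$ and $2^{-k}$.
- If $k(j)=k\ge1$, then $v_j$ lies in the span of the vectors indexed by $J_{k-1}^{<j}$.
- For $k<\Gamma$, the vectors indexed by $J_k$ are independent, so $|J_k|\le r$. Also $\mathbb E|J_\Gamma|\le N2^{-\Gamma}\le1$.

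These sets and vectors define a rank model $g$ with $\mathbb E|J|\le r\Gamma+1$. Consequently
$$d_g=O(\lambda rN),\qquad \mathbb E[h_g]=O\big(r\lambda(r+\lambda)\big)=O(r^2\lambda^2).\tag{6}$$

Let block $(j,k)$ of $w$ be $v_j$ if $k=k(j)$, and zero otherwise. At a step $(i,j)$ with $k(j)=k\ge1$ we then have $\langle\varphi,w\rangle=\langle\hat u_k,v_j\rangle$. Let $E_{ik}$ count the steps of user $i$ with $k(j)=k$ at which this value differs from $L^*_{ij}$. At most $r$ columns have $k(j)=0$, so
$$X\le K+rM+\sum_{i}\sum_{k=1}^\Gamma E_{ik}.\tag{7}$$

*Step 2: decoding errors on the columns of $J_k$.* Fix $i$ and $k\ge1$. For $B\subseteq[N]$, let $y^B$ be row $i$ of $L^*$ with the coordinates in $B$ flipped. If $k(j)=k$, define
$$\varepsilon_j(B)=\Pr_{A\sim P^{y^B}_{k,j}}\big(\langle u_{k,j}(y^B,A),v_j\rangle\ne L^*_{ij}\big).$$
Otherwise put $\varepsilon_j(B)=0$. For fixed $B$, this is a function of $\zeta_1,\dots,\zeta_{j-1}$. We claim that for all $\zeta$ and $B$,
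$$\sum_{j\in J_k}\varepsilon_j(B)\le2\ln\frac1{\mu(B)}+3|B|.\tag{8}$$

Take $A=B$. Then $u_{k,j}(y^B,B)$ and $u_i$ have the same inner products with the vectors indexed by $J_{k-1}^{<j}$. For $j\in J_k$ these vectors span $v_j$, so $\langle u_{k,j}(y^B,B),v_j\rangle=L^*_{ij}$. Hence $A=B$ disagrees with $y^B$ on at most $|B|$ columns of $J_k$.

Let $\varepsilon'_j$ be defined like $\varepsilon_j(B)$, with $y^B_j$ in place of $L^*_{ij}$. The unnormalized weights defining $P^{y^B}_{k,j}$ start with total $1$. Each $j\in J_k$ multiplies the total by $1-(1-e^{-1})\varepsilon'_j\le e^{-\varepsilon'_j/2}$. The final weight of $A=B$ is at least $\mu(B)e^{-|B|}$. Therefore
$$\sum_{j\in J_k}\varepsilon'_j\le2\ln\frac1{\mu(B)}+2|B|.$$
Since $\varepsilon_j(B)\le\varepsilon'_j+\mathbf 1[j\in B]$, the claim (8) follows.

*Step 3: passing from $J_k$ to all columns.* The errors in the actual record depend on $\zeta$, so we use a change-of-measure argument of the PAC-Bayes kind. Define
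$$U(B)=2^{-k-2}\sum_{j=1}^N\varepsilon_j(B)-\sum_{j\in J_k}\varepsilon_j(B).$$
For fixed $B$, the conditional probability of $j\in J_k$ given in Step 1 implies
$$\mathbb E\Big[e^{-\varepsilon_j(B)\mathbf 1[j\in J_k]}\ \Big|\ \zeta_1,\dots,\zeta_{j-1}\Big]\le1-2^{-k-1}\big(1-e^{-\varepsilon_j(B)}\big)\le e^{-2^{-k-2}\varepsilon_j(B)}.$$
Iterating over $j$ gives $\mathbb E[e^{U(B)}]\le1$. Now let $\mathsf B$ be a random set with arbitrary dependence on $\zeta$ and on the run. By Jensen's inequality,
$$\mathbb E\big[U(\mathsf B)+\ln\mu(\mathsf B)\big]\le\ln\mathbb E\sum_{B}\mu(B)e^{U(B)}\le0.$$
Combine this with (8) and with $\ln(1/\mu(B))\le2|B|\ln N+1/N$. We obtain
$$\mathbb E\sum_{j=1}^N\varepsilon_j(\mathsf B)\le12\cdot2^k\Big((2\ln N+1)\,\mathbb E|\mathsf B|+\frac1N\Big).\tag{9}$$

Let $\mathsf B_{ik}$ be the set of $j\in J_{k-1}\cup J_k$ such that $(i,j)$ is scanned at some time and $Y_{ij}\ne L^*_{ij}$. When $(i,j)$ is scanned, all entries $(i,j')$ with $j'<j$ have been scanned, and their records never change. The record therefore agrees with $y^{\mathsf B_{ik}}$ on every coordinate used to draw $\hat u_k$.

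The number $\rho$ is independent of $\zeta$ and of the past. So the conditional probability that this step contributes to $E_{ik}$ equals $\varepsilon_j(\mathsf B_{ik})$. It follows that $\mathbb E[E_{ik}]$ is at most the right-hand side of (9) with $\mathsf B=\mathsf B_{ik}$.

*Step 4: counting errors in the record.* Let $K_j$ be the number of differences between $L$ and $L^*$ in column $j$. Let $\Delta_k$ count the scanned entries in the columns of $J_k$ with $Y_{ij}\ne L^*_{ij}$. Each of them is a difference between $L$ and $L^*$ or a skipped like.

A column in $J_k$ has at most $2^{-k}M$ skipped likes. For $k\ge1$ this follows from (1), and for $k=0$ it is trivial. Moreover $\Pr(j\in J_k)\le2^{-k}\Pr(k(j)=k)$. Hence
$$\sum_{k=0}^\Gamma2^k\,\mathbb E[\Delta_k]\le\sum_{k}\sum_jK_j\Pr(k(j)=k)+M\,\mathbb E|J|\le K+M(r\Gamma+1).$$

We have $\sum_i|\mathsf B_{ik}|=\Delta_{k-1}+\Delta_k$ and $\sum_{k=1}^\Gamma2^k\le4N$. Summing (9) over $i$ and $k$ in (7) gives
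$$\mathbb E[X]\le K+rM+36(2\ln N+1)\big(K+M(r\Gamma+1)\big)+48M=O(\lambda K+\lambda^2rM).$$

Finally, (6) and Jensen's inequality give $\mathbb E\sqrt{MNh_g}=O(\lambda r(M+N))$. Lemma 5 now yields
$$\mathbb E[R]=O\big(\lambda^2rN+\lambda^3rM+\lambda^2K\big).$$
This proves (a). ∎

### A.3 Proof of Theorem 2

Each construction draws a random matrix and uses a fixed user sequence. A lower bound on the average regret then holds for some fixed matrix. It suffices to obtain each summand of a bound separately.

**Random pairs.** Let $a\le M$ and $1\le p\le N/2$. Group the first $2p$ items into pairs. Each of the first $a$ users independently likes one uniformly random item from each pair, likes nothing else, and visits $p$ times. The other users never visit. Their rows are either all zero or all copies of row 1.

The oracle makes no mistakes. At most half of a user's recommendations can be second items of pairs already tried. Each other recommendation fails with conditional probability at least $1/2$. The expected regret is therefore at least $ap/4$.

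For (ii), take $(a,p)=(M,\lfloor r/2\rfloor)$ and $(a,p)=(r,\lfloor N/2\rfloor)$, with zero rows elsewhere. The rank is at most $r$, and the regrets are at least $rM/12$ and $rN/12$.

For (iii), assume $K\ge1$. Take $p=\min\{K,\lfloor N/2\rfloor\}$ and $a=\min\{M,\lfloor K/p\rfloor\}$, with zero rows elsewhere. The matrix has $ap$ ones, and $K/3\le ap\le K$.

For (i), put
$$b=\min\big\{C,D,\lceil\sqrt{\min\{M,N\}}\rceil\big\}\ge2.$$
We obtain the terms $CD$, $bM$ and $bN$ in turn.

**The term $CD$.** If $D\ge3$, use random pairs with $a=C$, $p=\lfloor(D-1)/2\rfloor$ and copied rows. The matrix is $(C,D)$-biclustered and the regret is at least $CD/16$. If $D=2$, then $CD\le bM$ and the next construction suffices.

**The term $bM$.** Since $N\ge(b-1)^2+1\ge b^2/2$, we can split the items into $b$ groups, each of size at least $\lfloor b/2\rfloor$. Each user independently likes exactly one uniformly random group and visits $\lfloor b/2\rfloor$ times. The users come one after another.

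The matrix is $(b,b)$-biclustered and the oracle makes no mistakes. For $t\le b/2$, a user's first $t$ recommendations all fail with probability at least $1-t/b\ge1/2$. The expected regret is at least $bM/6$.

**The term $bN$.** If $b<8$, use random pairs with $a=1$, $p=\lfloor N/2\rfloor$ and copied rows. The matrix is $(1,2)$-biclustered and the regret is at least $N/12=\Omega(bN)$.

If $b\ge8$, form $c=\lfloor b/2\rfloor$ classes of $s=\lfloor b/8\rfloor$ users each. This is possible because $cs\le b^2/16\le M$. Give each item an independent uniform color in $[b]$, and let class $x$ like exactly the items of color $x$. Each of these users visits $\omega=\lfloor N/b\rfloor$ times. The remaining users copy row 1 and never visit. The matrix is $(b,b)$-biclustered, and $T=cs\omega\ge bN/96$.

A binomial variable with parameters $N$ and $1/b$ is at least $\lfloor N/b\rfloor$ with probability at least $1/2$. Hence $\mathbb E[\mathrm{OPT}]\ge T/2$.

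Consider an item that has not yet received a like. Given the history, its color is uniform among those not ruled out, and only colors in $[c]$ can have been ruled out. Recommending it thus succeeds with probability at most $1/(b-c)\le2/b$. So the expected number of items that ever receive a like is at most $2T/b$. Each yields at most $s$ likes, so the learner collects at most $2sT/b\le T/4$ likes in expectation. The expected regret is at least $T/4=\Omega(bN)$. ∎
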